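# Bearing-Based Gossip Localization in Uniform Random Networks: Exact Threshold and Asymptotic Convergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ sensors placed independently and uniformly in the unit cube of fixed dimension $d\ge2$, with noiseless measurements between sensors within a given range. With probability tending to one, the network becomes localizable from bearings and two random beacons exactly when its minimum degree reaches two. We deduce this from a general ordering theorem, which also gives the exact threshold for distance-based localization. We then determine the $\epsilon$-convergence time of randomized bearing gossip, including its leading constant. The formula holds for fixed $\epsilon$, a fixed step size in $(0,1)$, uniform neighbor selection, and ranges from the threshold up to polylogarithmic mean degree. It allows between two and $n^{1-\eta}$ random beacons for fixed $\eta>0$, and $n^{o(1)}$ in the plane. For $d\ge3$, the leading term does not depend on the range. In the plane, the threshold network is slower by the factor $11/3$ than one whose mean degree is much larger than $\log n$.

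## I. Introduction

A designer who scatters sensors over a region must choose their sensing range. Two questions govern this choice: at which range do the measurements determine all positions, and how long does a distributed algorithm then need to find them?

For bearing measurements, Zhao and Zelazo [2] showed that a network is localizable exactly when its grounded bearing Laplacian is nonsingular. Le-Phan, Trinh and Nguyen [1] proposed a randomized gossip protocol for such networks, bounded its convergence time by a spectral quantity, and simulated it on a large proximity network. They named convergence speed as a direction for further work. Their bound does not say how that speed depends on the number of sensors, the range, or the beacons.

The standard model for these questions is the random geometric graph. Let $r_k$ be the range at which its minimum degree reaches $k$. Aspnes et al. [3] proved that planar networks can be trilaterated when the range is a sufficiently large multiple of $\sqrt{\log n/n}$. Penrose [4] proved that the graph becomes $k$-connected at $r_k$. Combined with [5]–[7], his theorem shows that $r_6$ suffices for bearings and $r_{d(d+1)}$ for distances. The obvious necessary ranges are $r_2$ and $r_{d+1}$. Exact hitting times for rigidity are known in the Erdős–Rényi model [8], which has no spatial structure.

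Less is known about speed. Boyd et al. [9] found the order of the convergence time of scalar averaging on random geometric graphs. Javanmard and Montanari [10] proved quantitative rigidity estimates for distances when the range is a sufficiently large multiple of $(\log n/n)^{1/d}$. At the threshold itself, the network has holes and sensors with only two, nearly parallel, bearings. One might therefore expect localization to be very slow there.

This paper answers both questions for uniform deployments in a cube.

1. With probability tending to one, the sensors can be ordered at range $r_k$ so that the first $k$ form a clique and every later one has $k$ earlier neighbors (Theorem 4). This strengthens Penrose's theorem and shows that $r_2$ and $r_{d+1}$ are the exact localizability thresholds.
2. Under the restrictions stated in the abstract, the protocol of [1] with step size $\alpha$ satisfies
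$$T(\epsilon)\sim\frac{\chi\,n^2}{\alpha\mu}\log\frac1\epsilon$$
(Theorem 11). Here $\mu$ is an explicit function of the beacon positions. The constant is $\chi=d/(2d-2)$ for $d\ge3$, and it tends to $11/3$ at the planar threshold. For $d\ge3$ and a growing number of beacons, the spectral rate asymptotically attains an upper bound on the expected rate of every design chosen independently of the beacons.

The dense-cell decomposition and the count of close low-degree pairs follow ideas in [4], [11], [12]. Treating beacons as small holes with a capacity is classical for the continuum Laplacian [13]. The main additional tools are a peeling argument of logarithmic depth and a Korn inequality that remains valid at the threshold.

Section II formulates the problem, and Section III proves the results. Section IV evaluates the formulas, and Section V concludes.

## II. Preliminaries and Problem Formulation

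### A. Bearing Rigidity and the Gossip Protocol

Sensor $i$ has position $p_i\in\mathbb R^d$. The graph $\mathcal G(r)$ joins sensors at distance at most $r$, and $D_i$ is the degree of $i$. For $z\ne0$ let $A_z=I-zz^\top/|z|^2$, and write $A_{ij}=A_{p_i-p_j}$. This matrix is determined by the bearing between $i$ and $j$ in a common frame.

A *trivial motion* is a map $\tau(y)=v+sy$ with $v\in\mathbb R^d$ and $s\in\mathbb R$. We also write $\tau$ for the vector $(\tau(p_i))_i$. The network is *infinitesimally bearing rigid* if only trivial motions satisfy $A_{ij}(x_i-x_j)=0$ on every edge.

Sensors $1,\dots,n_a$ are beacons and know their positions. The others are followers. In each time slot of the protocol of [1], a uniformly chosen sensor $i$ contacts a neighbor $j$, here with probability $1/D_i$. If $i$ is a follower, it updates
$$\hat p_i\leftarrow\hat p_i-\alpha A_{ij}(\hat p_i-\hat p_j),$$
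and $j$ simultaneously does the same if it is a follower. We take $0<\alpha<1$. Larger steps are permitted in [1], but an update between followers has the eigenvalue $1-2\alpha$ and is expansive for $\alpha>1$.

Define
$$\mathcal E(x)=\sum_{\{i,j\}\in\mathcal G(r)}w_{ij}|A_{ij}(x_i-x_j)|^2,\qquad w_{ij}=\frac1{D_i}+\frac1{D_j}.$$
The expected Laplacian of [1] has quadratic form $\mathcal E/n$. Let $L$ be its follower block and $\lambda$ the smallest eigenvalue of $L$. Then
$$n\lambda=\min\{\mathcal E(x)/\|x\|^2:\ x\ne0,\ x=0\text{ at the beacons}\}.\tag{1}$$
The network is localizable if and only if $\lambda>0$, and rigidity together with $n_a\ge2$ implies this [2].

Let $e(t)$ be the vector of follower errors after $t$ slots. As in [1],
$$T(\epsilon)=\sup_{e(0)\ne0}\inf\{t:\ \mathrm P(\|e(t)\|\ge\epsilon\|e(0)\|)\le\epsilon\},$$
where the probability refers to the update sequence only.

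We will use the continuum form of bearing rigidity. Write $\nabla^0u=\nabla u-(\operatorname{div}u/d)I$.

**Lemma 1.** For every cube $Q$ and $u\in H^1(Q;\mathbb R^d)$, there is $s_Q\in\mathbb R$ with
$$\int_Q|\nabla u-s_QI|^2\le C_d\int_Q|\nabla^0u|^2.$$

*Proof.* Put $s=\operatorname{div}u/d$, and let $s_Q$ be its mean. For $i\ne j$,
$$\partial_js=\partial_i(\nabla^0u)_{ij}-\partial_j(\nabla^0u)_{ii}.$$
On the unit cube, apply Nečas's inequality $\|s-s_Q\|_{L^2}\le C\|\nabla s\|_{H^{-1}}$ [14, Ch. IV]. Rescaling gives the general case. ∎

### B. The Random Network

From now on, $p_1,\dots,p_n$ are independent and uniform in $\Omega=[0,1]^d$, with $d\ge2$ fixed. The beacons are thus a uniformly random subset of the sensors.

We write $B(y,r)$ for a ball and $\omega$ for the volume of the unit ball. "W.h.p." means with probability tending to one, and $o_{\mathrm P}(1)$ denotes convergence to zero in probability. The constants $C,c>0$ depend only on fixed parameters.

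Suppose that a region has volume $(\log n)^{O(1)}/n$, and fix the positions of at most two sensors. An event determined by the other sensors in that region has probability $(1+o(1))P+O(n^{-10})$, where $P$ is its probability for a Poisson process of intensity $n$. Indeed, the binomial and Poisson probabilities of each count up to $n^{1/3}$ have ratio $1+o(1)$, and larger counts are negligible. We therefore compute local probabilities in the Poisson model.

**Problem.** *Find the smallest range at which the network is localizable, and determine $T(\epsilon)$ at and above that range.*

## III. Main Results

### A. Sensors with Few Useful Neighbors

Fix $k\ge1$. Let $q(v)$ be the probability that a Poisson variable of mean $v$ is less than $k$, and put $V_r(y)=n\operatorname{vol}(\Omega\cap B(y,r))$. Define $r_*$ by
$$n\int_\Omega q(V_{r_*}(y))\,dy=\log\log n.\tag{2}$$
Let $s_n\ge0$ be deterministic, with $ns_n^d\le(\log n)^{O(1)}$, and set
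$$r=\max(r_k,s_n),\qquad \rho=\max(r_*,s_n),\qquad \Lambda=n\omega\rho^d,\qquad\theta=\Lambda^{-2}.$$
Here $r$ is the actual range, and $\rho$ is a deterministic approximation to it. At least a fraction $2^{-d}$ of every small ball centered in $\Omega$ lies in $\Omega$. Hence $\Lambda\le(\log n)^{O(1)}$.

We also have
$$2^{-j}\Lambda\ge(1-j/d-o(1))\log n,\qquad0\le j\le d.\tag{3}$$
For $j=0$, use (2), $q(v)\ge e^{-v}$ and $V_{r_*}\le\Lambda$. In particular, $\rho\ge n^{-1/d}$. For $j\ge1$, restrict the integral to points whose first $j$ coordinates are at most $\delta\rho$. There $V_{r_*}\le(2^{-j}+C\delta)\Lambda$, and $\delta>0$ is arbitrary.

For $d=2$ we have $n\pi r_*^2\sim\log n$. Indeed, at a radius with mean degree $(1+\delta)\log n$, the interior, sides and corners contribute at most $n^{-\delta+o(1)}$, $n^{-\delta/2+o(1)}$ and $n^{-1/4+o(1)}$ to the left side of (2).

Call points *separated at $y$* if the lines joining them to $y$ make pairwise angles at least $\theta$. Call sensor $i$ *$a$-weak* if no $k$ sensors at distances in $(a,\rho]$ from $p_i$ are separated at $p_i$.

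**Lemma 2.** There is a constant $\gamma\in(0,1/10)$ such that, with
$$a(s)=\min\{\gamma\rho,\max(2s,\rho/\Lambda)\},$$
the following hold w.h.p.

(a) No two sensors at a distance $s\le2\rho$ are both $a(s)$-weak.

(b) The $k$ nearest neighbors of every $0$-weak sensor are separated at that sensor.

(c) $\rho\le r\le(1+o(1))\rho$.

*Proof.* Consider a subset of $B(y,\rho)$ with expected count $v$. If it contains no $k$ separated points, a maximal separated subset has some size $j<k$. All remaining points lie in $j$ double cones, each of expected count at most $C\Lambda\theta$. The probability of this event is at most
$$\sum_{j<k}\frac{v^j}{j!}e^{-v+Cj\Lambda\theta}\le(1+C/\Lambda)q(v).\tag{4}$$

(a) Let $y,y'\in\Omega$ have distance $s\le2\rho$, with $V_\rho(y)\le V_\rho(y')$. We claim that
$$\operatorname{vol}\big(\Omega\cap B(y',\rho)\setminus B(y,\rho)\big)\ge cs\rho^{d-1}.\tag{5}$$
Choose an orthant of directions in which one can move a distance $\rho$ from both points without leaving $\Omega$. A fixed fraction of its unit vectors $z$ satisfy $|z\cdot(y'-y)|\ge cs$. In each such direction, the last $cs$ of a radius of one ball lies outside the other ball. Thus the symmetric difference has volume at least $cs\rho^{d-1}$ in $\Omega$. The set in (5) is its larger part.

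Put $v_0=n\omega a(s)^d$, so that $v_0\le1+2n\omega\gamma^{d-1}s\rho^{d-1}$. Apply (4) to two disjoint regions: $\Omega\cap B(y,\rho)\setminus B(y,a(s))$, and the set in (5) with $B(y',a(s))$ removed. We have $q(v-v_0)\le e^{v_0}q(v)$ and $q(v)\le Ce^{-v/2}$. For small $\gamma$, sensors at $y$ and $y'$ are therefore both weak with probability at most
$$Cq(V_\rho(y))\exp(-cns\rho^{d-1}).$$
By (2), the expected number of such pairs is at most
$$C(\log\log n)\,n\int_0^\infty e^{-cns\rho^{d-1}}s^{d-1}ds\le C\Lambda^{1-d}\log\log n=o(1).\tag{6}$$

(b) By (4), the expected number of $0$-weak sensors with degree at least $k$ in $\mathcal G(\rho)$ is $O(\Lambda^{-1}\log\log n)$. The expected number of sensors with smaller degree is $O(\log\log n)$.

Condition on the distances from one such sensor to all the others. Except with exponentially small probability, the $k$ smallest are below $1/2$. The corresponding directions are independent, with densities at most $2^d$ relative to the uniform law. They fail to be separated with probability $O(\theta)$, which proves (b).

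(c) Let $N$ count the sensors of degree less than $k$ in $\mathcal G(r_*)$. Then $\mathrm EN\sim\log\log n$. Disjoint balls are independent in the Poisson model, and (6) with $\rho=r_*$ controls close pairs. Hence $\mathrm EN(N-1)\le(1+o(1))(\mathrm EN)^2$, and $r_k>r_*$ w.h.p.

Replacing $r_*$ by $(1+\delta)r_*$ increases $V$ everywhere by at least $c\delta\log n$. The expected number of sensors of degree less than $k$ then tends to zero. Thus $r_k/r_*\to1$ in probability. ∎

### B. The Dense Core

Fix a small $\sigma>0$, depending on $\gamma$. Divide $\Omega$ into *cells* of side $h=1/\lceil1/(\sigma\rho)\rceil$. Two cells are *adjacent* if their centers are within $(1-\sqrt d\,\sigma)\rho$. Sensors in equal or adjacent cells are neighbors in $\mathcal G(\rho)$.

Divide each cell into $M^d$ equal closed subcells. A subcell is *occupied* if it holds at least a fraction $\sigma'$ of its expected number of sensors. A cell is *good* if it has three occupied subcells that no single line meets, and *bad* otherwise.

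A bad cell has at most $C_dM$ occupied subcells. To see this, take the two occupied subcells with the most distant centers. Every other occupied subcell shares a transversal line with them, so it lies within $C_dh/M$ of the line through those centers. For a large constant $M$ and a small constant $\sigma'$, the Poisson lower tail now gives
$$\mathrm P(\text{a given cell is bad})\le Ce^{-(1-\sigma)nh^d}.\tag{7}$$

**Lemma 3.** There is a constant $K$ such that w.h.p. some cells can be designated *core cells*, with the following properties for all $y\in\Omega$.

(a) Every core cell is adjacent to a good core cell, and $B(y,2\rho)$ contains a good core cell.

(b) Any two good core cells in $B(y,20\rho)$ are joined by a path of good cells in $B(y,K\rho)$.

(c) The non-core cells form clusters of diameter less than $\gamma\rho$, at mutual distances greater than $9\rho$.

(d) A cell is a core cell if all cells adjacent to it are good.

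*Proof.* Extend the pattern of good and bad cells to $\mathbb R^d$ by repeated reflection in the facets of $\Omega$. For any fixed $K$, we claim that w.h.p.
$$\text{the bad cells in any ball of radius }K\rho\text{ have volume at most }(1+3\sigma)\omega\rho^d.\tag{8}$$
It suffices to check balls of radius $(K+1)\rho$ about cell centers in $\Omega$. Of these, $O(n^{1-j/d})$ meet exactly $j$ facets. If such a ball violates the bound, its bad cells in $\Omega$ have volume at least $2^{-j}(1+3\sigma)\omega\rho^d$. The ball contains boundedly many cells, so (7) bounds the probability by $C\exp(-(1+\sigma)2^{-j}\Lambda)$. A union bound and (3) prove (8).

Each ball in (8) therefore contains at most $N_0$ bad cells, with $N_0$ independent of $K$. Set $K_0=3N_0+60$ and $K=K_0+30$.

For a cell $X$, let $\mathcal S(X)$ consist of $X$ and all cells reachable from it by a path whose later cells are good. Designate $X$ a core cell if $\mathcal S(X)$ reaches distance $K_0\rho$ from the center of $X$.

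We need one volume estimate. If a compact set $S$ has diameter at least $\gamma t$, then
$$\operatorname{vol}\big((S+B(0,t))\setminus S\big)\ge(1+c_d\gamma)\omega t^d.\tag{9}$$
Indeed, place a diametral pair on the first coordinate axis. The two outward half-balls at these points contribute $\omega t^d$. Next take a point of $S$ with maximal second coordinate. Its upper half-ball contributes another $c_d\gamma\omega t^d$ inside the slab between the pair.

Let $X,X'$ be non-core cells, possibly equal, with centers within $10\rho$. Put $S=\mathcal S(X)\cup\mathcal S(X')$. Every cell outside $S$ that is adjacent to a cell of $S$ is bad. If $\operatorname{diam}S\ge\gamma\rho$, then (9) with $t=(1-2\sqrt d\,\sigma)\rho$ contradicts (8) for small $\sigma$. Hence $\operatorname{diam}S<\gamma\rho$.

This proves (c). It also shows that $X$ is a core cell whenever $\operatorname{diam}\mathcal S(X)\ge\gamma\rho$, which gives (d). For the same reason, the first good cell on a long path from a core cell is itself a core cell. By (c), $B(y,\rho/2)$ contains a core cell, so (a) follows.

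For (b), consider the spherical shells about $y$ with thickness $2\rho$ and inner radii $(30+3j)\rho$, for $0\le j\le N_0$. One of them contains no center of a bad cell. Its cells are connected because $d\ge2$, and the long paths from both core cells meet it.

Finally, folding $\mathbb R^d$ back onto $\Omega$ preserves goodness and does not increase distances. All these paths can therefore be taken in $\Omega$. ∎

Sensors in core cells are called *core sensors*.

### C. The Localizability Threshold

A *$k$-lateration ordering* lists the vertices so that the first $k$ form a clique and every later vertex has at least $k$ earlier neighbors.

**Theorem 4.** For fixed $d\ge2$ and $k\ge1$, the graph $\mathcal G(r_k)$ has a $k$-lateration ordering w.h.p.

*Proof.* We work with $r=\max(r_k,s_n)$. The theorem is the case $s_n=0$.

Begin with the sensors of one good core cell. They form a clique of size at least $c\Lambda\ge k$. Once the sensors of a good cell are listed, those of every adjacent cell can be appended. By Lemma 3(a) and (b), this lists all core sensors.

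Let $U_0$ be the set of sensors in one non-core cluster. Obtain $U_{j+1}$ from $U_j$ by removing every sensor that has $k$ separated $\mathcal G(\rho)$-neighbors outside $U_j$. Those neighbors are core sensors or were removed earlier, so the removed sensors can be appended to the list.

Every sensor of $U_{j+1}$ is $(\operatorname{diam}U_j)$-weak. If two of them have distance $s$, Lemma 2(a) gives $\operatorname{diam}U_j>a(s)$. Since $\operatorname{diam}U_j<\gamma\rho$, this means that
$$\operatorname{diam}U_j>\max(2s,\rho/\Lambda).$$
Thus the diameter halves at each step, and at most one sensor remains after $O(\log\Lambda)$ steps.

If that sensor survives one more step, it is $0$-weak. Its $k$ nearest neighbors are adjacent to it in $\mathcal G(r)$, and they are separated by Lemma 2(b). They lie within $2\rho$ of it, so they have already been listed. Append the last sensor. ∎

The proof also gives a fact that we will use below. Starting from the core, all sensors are reached in $O(\log\Lambda)$ rounds, each through $k$ *separated* earlier neighbors.

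**Corollary 5.** W.h.p. the following hold for all ranges $r'$ simultaneously.

(a) The network $\mathcal G(r')$ is infinitesimally bearing rigid if and only if $r'\ge r_2$. If $2\le n_a=o(n)$, the same condition characterizes localizability from bearings.

(b) With distance measurements, it is infinitesimally rigid if and only if $r'\ge r_d$. It is globally rigid, meaning determined up to congruence by its edge lengths, if and only if $r'\ge r_{d+1}$.

*Proof.* The sensors are almost surely in general position. Two bearings to known points then determine a new point, $d$ linearized distances determine its velocity, and $d+1$ distances determine its position. Sufficiency follows from Theorem 4.

Conversely, a sensor of degree at most one has a nontrivial bearing motion. At most two sensors attain $r_2$, and w.h.p. neither is a beacon. A sensor of degree less than $d$ has a nontrivial distance motion. A sensor of degree at most $d$ can be reflected in a hyperplane containing its neighbors. ∎

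### D. A Korn Inequality at the Threshold

From now on $k=2$. By Chernoff's inequality, w.h.p. every ball of radius $2\rho$ contains at most $C\Lambda$ sensors. In particular, $w_{ij}\ge c/\Lambda$ on every edge.

**Lemma 6.** W.h.p. the following holds for every $x\in\mathbb R^{dn}$ and every partition of $\Omega$ into equal cubes $Q$ of side $\ell\ge\rho$. There are a Lipschitz map $u:\Omega\to\mathbb R^d$ and trivial motions $\tau_Q$ such that $u-\tau_Q$ has mean zero on $Q$, and
$$\sum_{i\text{ core}}|x_i-u(p_i)|^2+n\rho^2\int_\Omega F^2\le C\mathcal E(x),\tag{10}$$
where $F(y)=\sup_{\Omega\cap B(y,5\rho)}|\nabla(u-\tau_Q)|$ for $y\in Q$. Moreover,
$$\sum_Q\sum_{p_i\in Q}|x_i-\tau_Q(p_i)|^2\le\big(n^{o(1)}+C\ell^2/\rho^2\big)\mathcal E(x),\tag{11}$$
$$\max_i|x_i|^2\le C\|x\|^2/\Lambda+n^{o(1)}\mathcal E(x).\tag{12}$$

*Proof.* Let $\mathcal E_y$ be the part of $\mathcal E(x)$ coming from edges within distance $C\rho$ of $y$. The constant may increase during the proof.

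*One good cell.* Choose a sensor from each of the three distinguished subcells of a good cell $X$ near $y$. There are finitely many arrangements of subcells, so the resulting triangles are uniformly nondegenerate. Hence some trivial motion fits $x$ on the triangle, with error bounded by a constant times its three edge residuals $|A_{ij}(x_i-x_j)|$.

A further sensor in $X$ or in an adjacent cell sees two vertices of the triangle along lines making an angle at least $c$. Its error is thus controlled by the triangle's residuals and those of its own three edges to the triangle.

Sum the squared errors over these at most $C\Lambda$ sensors, and average over the choice of triangle. Each subcell has at least $c\Lambda$ sensors, so each squared residual receives weight at most $C/\Lambda$. Some trivial motion therefore fits all these sensors with total squared error at most $C\mathcal E_y$.

*Nearby cells.* Two of the occupied subcells are at distance at least $c\rho$. Averaging over pairs of their sensors shows that every trivial motion satisfies
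$$\Lambda\sup_{B(y,C\rho)}|\tau|^2\le C\sum_{p_i\in X}|\tau(p_i)|^2.\tag{13}$$
Apply (13) to differences of the fitted motions along the bounded paths of Lemma 3(b). We obtain one trivial motion $\tau_y$ with
$$\sum_{i\text{ core},\ |p_i-y|\le10\rho}|x_i-\tau_y(p_i)|^2\le C\mathcal E_y.\tag{14}$$

*Non-core sensors.* Suppose that two separated neighbors of a sensor have errors at most $Z$ relative to $\tau_y$. Its own error is then at most $C\theta^{-1}(Z+\sqrt{\Lambda\mathcal E_y})$. There are $O(\log\Lambda)$ rounds, and $\exp(O(\log^2\Lambda))=n^{o(1)}$. Hence
$$\sum_{|p_i-y|\le5\rho}|x_i-\tau_y(p_i)|^2\le n^{o(1)}\mathcal E_y.\tag{15}$$
Equations (13)–(15), with a good core cell near $y=p_i$, give (12).

*Interpolation.* Take a maximal $\rho$-separated set $Y\subset\Omega$. Choose a partition of unity $(\beta_y)_{y\in Y}$ with $\beta_y$ supported in $B(y,2\rho)$ and $|\nabla\beta_y|\le C/\rho$. Put $u=\sum_y\beta_y\tau_y$. Comparing nearby motions by (13) and (14) gives
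$$|u-\tau_y|^2+\rho^2|\nabla(u-\tau_y)|^2\le C\mathcal E_y/\Lambda\quad\text{on }\Omega\cap B(y,6\rho).\tag{16}$$
Also $\sum_{y\in Y}\mathcal E_y\le C\mathcal E(x)$. Since $\nabla^0\tau_y=0$, it follows that $n\rho^2\int|\nabla^0u|^2\le C\mathcal E(x)$.

Choose the linear part of $\tau_Q$ by Lemma 1, and its constant part to match the mean of $u$. The function $F(y)$ is at most $|\nabla(u-\tau_Q)(y)|$ plus the local oscillation of $\nabla u$, which (16) controls. Together with (14), this proves (10).

Finally, compare each $p_i\in Q$ with the points of $Q\cap B(p_i,\rho)$. The upper density bound and Poincaré's inequality give
$$\sum_{p_i\in Q}|(u-\tau_Q)(p_i)|^2\le Cn\int_Q\big(|u-\tau_Q|^2+\rho^2F^2\big)\le Cn\ell^2\int_QF^2.$$
With (10), (15) and (16), this proves (11). ∎

### E. The Smallest Eigenvalue

**Assumption 7.** The range is $r=\max(r_2,s_n)$, with $s_n$ deterministic and $ns_n^d\le(\log n)^{O(1)}$. The number of beacons satisfies $2\le n_a\le n^{1-\eta}$ for a fixed $\eta>0$. If $d=2$, then also $n_a=n^{o(1)}$.

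Define
$$\mu=\min_{\tau\ne0\text{ trivial}}\frac{\sum_{a\le n_a}|\tau(p_a)|^2}{\int_\Omega|\tau|^2},\qquad\kappa=\frac{2(d-1)}d,\qquad\chi=\frac1\kappa+b,$$
where
$$b=\frac{8\log n}{3\pi nr^2}\quad(d=2),\qquad b=0\quad(d\ge3).$$
By (3), $\chi$ is bounded w.h.p. Translations show that $\mu\le n_a$. The ratio $\mu/n_a$ is at least a constant times the empirical variance of the beacon positions, so it is bounded away from zero in probability.

Let $\delta=\delta_n\to0$ sufficiently slowly, and divide $\Omega$ into equal *tiles* of side $(1+o(1))\delta\rho$. Call a tile *deviant* if its sensor count differs from its mean by more than a fraction $\delta$. Let $\mathcal I$ be the set of points within $4\rho$ of a deviant tile or a bad cell.

For fixed $\delta$, a tile is deviant, or a cell is bad, with probability at most $n^{-c_\delta}$. A union bound shows that w.h.p. every cube of side $\rho\log n$ meets at most $C_\delta$ of them. Thus, for slowly decreasing $\delta$,
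$$\mathcal I^+=\mathcal I+B(0,5\rho)\text{ occupies a fraction }o(1)\text{ of every such cube.}\tag{17}$$

Consider a sensor $i$ outside $\mathcal I$ and at distance at least $4\rho$ from $\partial\Omega$. By Lemma 3(d), it and its neighbors are core sensors. Its neighbors are asymptotically equidistributed in $B(p_i,\rho)$. Uniformly over such sensors,
$$w_{ij}=\frac{2+o(1)}\Lambda,\qquad\sum_jw_{ij}=2+o(1),\qquad\sum_jw_{ij}A_{ij}=\kappa I+o(1).\tag{18}$$

Put $m=\log^2n$ if $d\ge3$, and $m=(\log n\,\log n_a)^{1/2}$ if $d=2$. Use the partition into cubes $Q$ of side $\ell$, and the radius $R$, given by
$$\ell=\frac1{\max\{1,\lfloor(n_a/m)^{1/d}\rfloor\}},\qquad R=\delta n_a^{-1/d}.$$
Assumption 7 gives $m/\log n_a\to\infty$ and $R/\rho\ge n^{\eta/(2d)}$. Since $n_a\ell^d\le2^dm$, it also gives
$$\zeta:=\frac{\delta^{-d}n_a\ell^2}{n\rho^2}\to0.\tag{19}$$
In the plane, this uses $m=o(\log n)$.

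*Discard* a beacon if it lies in $\mathcal I$, within $3R$ of the boundary of its cube, or within $3R$ of an earlier beacon. *Keep* the other beacons. The balls $B_a=B(p_a,R)$ about the kept beacons are disjoint.

**Lemma 8.** The number of discarded beacons and the sum $\sum_{a\text{ discarded}}\sum_jw_{aj}$ are both $o_{\mathrm P}(n_a)$. Uniformly over cubes $Q$ and trivial motions $\tau$,
$$\sum_{a\text{ kept},\,p_a\in Q}|\tau(p_a)|^2\ge(1-o_{\mathrm P}(1))\,\mu\int_Q|\tau|^2,\qquad\sum_{p_i\in Q}|\tau(p_i)|^2=(1+o_{\mathrm P}(1))\,n\int_Q|\tau|^2.$$

*Proof.* These sums depend only on moments of degree at most two, and $\sup_Q|\tau|^2\le C\ell^{-d}\int_Q|\tau|^2$. Bernstein's inequality proves the statement about all sensors. If $\ell<1$, it also proves the analogous statement for all beacons, with $n_a$ in place of $n$. This is because there are at most $n_a$ cubes, each with expected beacon count at least $m\gg\log n_a$.

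Condition on the unlabeled sensor set, and draw the beacons successively. While $Q$ contains at most $2n_a\ell^d$ beacons, the next one falls in $Q$ and is discarded with probability at most
$$(o(1)+C\delta)\ell^d+CR^dn_a\ell^d=o(\ell^d).$$
Here we used (17) and the upper density bound. Thus every cube loses $o_{\mathrm P}(n_a\ell^d)$ beacons, uniformly. This follows from Chernoff's inequality if $\ell<1$, and from Markov's inequality if $\ell=1$. The required lower bound follows from $\mu\le n_a$ in the first case. In the second, it follows from the definition of $\mu$ and the lower bound on $\mu/n_a$.

Finally, $\sum_i\sum_jw_{ij}=2n$, and all but $o(n)$ sensors satisfy (18). The exceptional sensors therefore have total weight $o(n)$. By Markov's inequality, the beacons among them have total weight $o_{\mathrm P}(n_a)$. Every other discarded beacon has weight $2+o(1)$. ∎

The next lemma identifies $\chi$ as the resistance between a beacon and the surrounding network. The beacon's own edges contribute $1/\kappa$, and the rest of $B_a$ contributes $b$.

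**Lemma 9.** W.h.p. the following hold uniformly over kept beacons $a$, with $p_a\in Q$.

(a) For $x,u,\tau_Q,F$ as in Lemma 6, put $x'=x-\tau_Q$ and $u'=u-\tau_Q$. Let $\bar u_a$ be the mean of $u'$ on $B_a$, let $\mathcal E_a$ be the energy of $x$ on edges in $B_a$, and put
$$H_a=\sum_{i\text{ core},\ p_i\in B_a}|x_i-u(p_i)|^2+n\rho^2\int_{B_a}F^2.$$
Then
$$|x'_a-\bar u_a|\le\sqrt{(\chi+o(1))\mathcal E_a}+o(1)\sqrt{H_a}.$$

(b) For every $\xi\in\mathbb R^d$, there is a map $\phi$ supported in $B(p_a,R/2)$ such that $|\phi|\le C|\xi|$ and $\mathcal E(\phi)=(b+o(1))|\xi|^2$. On $B(p_a,2\rho)$, it has the constant value $(b+o(1))\xi$.

*Proof.* Translate so that $p_a=0$. Let $\mathcal E^\star$ be the energy of the edges at $a$. For a neighbor $j$ of $a$, write
$$x'_j-u'(0)=(x_j-u(p_j))+(u'(p_j)-u'(0)).$$
The definition of $F$ and (18) give $\sum_jw_{aj}|x'_j-u'(0)|^2\le CH_a/\Lambda$. By the last identity in (18),
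$$|x'_a-u'(0)|\le\sqrt{(\kappa^{-1}+o(1))\mathcal E^\star}+C\sqrt{H_a/\Lambda}.\tag{20}$$
Poincaré's inequality on dyadic balls gives, for $\rho\le t\le R$,
$$\Big|u'(0)-\operatorname*{avg}_{B(0,t)}u'\Big|^2\le\frac{CH_a}\Lambda\times\begin{cases}1,&d\ge3,\\ \log(2t/\rho),&d=2.\end{cases}\tag{21}$$
For $d\ge3$, this proves (a), and $\phi=0$ proves (b). From now on let $d=2$ and $|\xi|=1$.

*Step 1: the continuum potential.* Direct averaging gives
$$\mathcal L\phi:=-\operatorname*{avg}_{|z|\le1}A_z(z\cdot\nabla)^2\phi=-\tfrac1{16}(3\Delta-2\nabla\operatorname{div})\phi.$$
At frequency $\nu$, the inverse symbol is $\frac{16}{3|\nu|^2}(I+2\nu\nu^\top/|\nu|^2)$. Hence the Kelvin-type field
$$\Phi(y)=\frac8{3\Lambda}\Big(2\log\frac R{|y|}\,I-\frac{yy^\top}{|y|^2}\Big)\xi$$
is such that $n\rho^2\mathcal L\Phi$ is a point mass $\xi$ at the origin.

Put $\rho_1=\rho\log^2n$ and $b'=\frac{16}{3\Lambda}\log(R/\rho_1)$. Since $R=n^{-o(1)}$, we have $b'=b+o(1)$. Using smooth cutoffs, choose $\phi$ equal to $b'\xi$ for $|y|\le\rho_1$, equal to $\Phi$ for $2\rho_1\le|y|\le R/4$, and zero for $|y|\ge R/2$. We can arrange that $|D^j\phi|\le C/(\Lambda|y|^j)$ for $j=1,2$.

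Then $n\rho^2\mathcal L\phi=f_1-f_2$, where both $f_1$ and $f_2$ have integral $\xi$. They are supported in $B(0,2\rho_1)$ and $B(0,R)$, and are bounded by $C\rho_1^{-2}$ and $CR^{-2}$, respectively. Poincaré's inequality and (21) with $t=2\rho_1$ give
$$n\rho^2\int\mathcal L\phi\cdot u'=\xi\cdot(u'(0)-\bar u_a)+o(1)\sqrt{H_a}.\tag{22}$$
On the supports of $f_1$ and $f_2$, the field $\phi$ is within $O(1/\Lambda)$ of $b'\xi$ and $0$, respectively. Thus $n\rho^2\int\mathcal L\phi\cdot\phi=b+o(1)$.

*Step 2: comparison with the network.* Let $\mathcal E'(\cdot,\cdot)$ be the bilinear form of $\mathcal E$ restricted to edges in $B_a$ that avoid $a$ and have both endpoints outside $\mathcal I$. We claim that
$$\mathcal E'(\phi,x')=n\rho^2\int\mathcal L\phi\cdot u'+o(1)\sqrt{H_a}.\tag{23}$$
Let $\psi(y)=1/(\Lambda|y|)$ for $\rho_1/2\le|y|\le R$, and let $\psi=0$ elsewhere. By (3) and (17),
$$n\rho^2\int\psi^2=O(1),\qquad n\rho^2\int_{\mathcal I^+}\psi^2=o(1).\tag{24}$$

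Write $x'_i=u'(p_i)+v_i$. The contribution of $v$ to (23) is $\sum_iv_i\cdot J_i$, where
$$J_i=\sum_jw_{ij}A_{ij}(\phi(p_i)-\phi(p_j))$$
and the sum is over the retained edges. Always $|J_i|\le C\rho\psi(p_i)$. Outside $\mathcal I^+$, we have $|J_i|=o(\rho\psi(p_i))$. Indeed, the linear Taylor term of $\phi$ gives an odd function of the neighbor's displacement, and the neighbors are equidistributed. The Taylor remainder has relative size $O(\rho/\rho_1)$. By (24), $\sum_i|J_i|^2=o(1)$. Only core sensors occur, so this contribution is $o(1)\sqrt{H_a}$.

The contribution of $u'$ is a weighted sum of the values of
$$\Psi(y,y')=(\phi(y)-\phi(y'))^\top A_{y-y'}(u'(y)-u'(y')).$$
For $|y-y'|\le2\rho$, this function is bounded by $C\rho^2\psi F$ and has local Lipschitz constant at most $C\rho\psi F$. Compare the sum with an integral, one pair of tiles at a time. Away from $\mathcal I$, counts and weights have relative error $o(1)$, and the oscillation of $\Psi$ is $O(\delta)\rho^2\psi F$. Only a fraction $o(1)$ of the tile pairs meet $\{\rho\le|y-y'|\le r\}$. The contribution therefore equals
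$$n\int\operatorname*{avg}_{|z|\le\rho}\Psi(y,y+z)\,dy,\tag{25}$$
up to an error
$$o(1)\,n\rho^2\int\psi F+Cn\rho^2\int_{\mathcal I^+}\psi F.$$
By (24) and Cauchy–Schwarz, this error is $o(1)\sqrt{H_a}$.

In (25), write the increment of $u'$ as $\int_0^1\nabla u'(y+tz)z\,dt$, and change variables from $y+tz$ to $y$. Replacing the increment of $\phi$ by $\nabla\phi(y)z$ costs another $o(1)\sqrt{H_a}$. What remains is
$$n\rho^2\int\operatorname*{avg}_{|z|\le1}(\nabla\phi\,z)^\top A_z\nabla u'\,z.$$
Integration by parts proves (23).

*Step 3: conclusion.* The same calculation applies with $\phi$ in place of $x'$ and $u'$, and with $C\psi$ in place of $F$. It gives $\mathcal E'(\phi,\phi)=b+o(1)$. The edges at $a$ contribute nothing to $\mathcal E(\phi)$. The other omitted edges contribute at most $Cn\rho^2\int_{\mathcal I^+}\psi^2=o(1)$, because $\mathcal E$ is a sum over sensors of averages over their neighbors. This proves (b).

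Take $\xi$ in the direction of $u'(0)-\bar u_a$. Equations (22) and (23), with Cauchy–Schwarz for $\mathcal E'$, give
$$|u'(0)-\bar u_a|\le\sqrt{(b+o(1))(\mathcal E_a-\mathcal E^\star)}+o(1)\sqrt{H_a}.$$
Adding (20) and applying Cauchy–Schwarz once more proves (a). ∎

**Theorem 10.** Under Assumption 7,
$$\lambda=(1+o_{\mathrm P}(1))\frac\mu{\chi n^2}.$$

*Proof.* For the lower bound, let $x$ vanish at the beacons, and apply Lemma 6. At a kept beacon, $x'_a=-\tau_Q(p_a)$. The balls $B_a$ are disjoint, so $\sum_a\mathcal E_a\le\mathcal E(x)$ and $\sum_aH_a\le C\mathcal E(x)$. Poincaré's inequality on the cubes $Q$ gives
$$\sum_a|\bar u_a|^2\le CR^{-d}\ell^2\int_\Omega F^2\le C\zeta\,\mathcal E(x).$$
Lemmas 8 and 9(a), together with (19), now imply
$$\mu\sum_Q\int_Q|\tau_Q|^2\le(\chi+o_{\mathrm P}(1))\mathcal E(x).$$
After multiplication by $\mu/n\le n_a/n$, the right side of (11) is at most $(n^{-\eta+o(1)}+C\zeta)\mathcal E(x)$. The last assertion of Lemma 8 therefore gives
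$$\frac\mu n\|x\|^2\le(\chi+o_{\mathrm P}(1))\mathcal E(x).$$
By (1), this is the required lower bound.

For the upper bound, let $\tau$ attain $\mu$, with $\int_\Omega|\tau|^2=1$. At each kept beacon put $\xi_a=\tau(p_a)/\chi$, and take $\phi_a$ from Lemma 9(b). Start with $\tau-\sum_a\phi_a$, and reset its values at the kept beacons to zero.

Near $a$, the vector before resetting is a trivial motion whose value at $p_a$ is $(\kappa^{-1}+o(1))\xi_a$. By (18), resetting adds the energy $(\kappa^{-1}+o(1))|\xi_a|^2$. The total energy is thus
$$(b+\kappa^{-1}+o(1))\sum_a|\xi_a|^2\le(1+o(1))\mu/\chi.$$
Now reset the discarded beacons as well. This adds a vector with bounded entries whose energy is $o_{\mathrm P}(n_a)=o_{\mathrm P}(\mu)$, by Lemma 8.

The final vector is bounded and differs from $\tau$ at only $O(\delta^dn+n_a)$ sensors. Its squared norm is therefore $(1+o_{\mathrm P}(1))n$. Substitution in (1) completes the proof. ∎

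### F. Convergence Time

**Theorem 11.** Fix $\alpha,\epsilon\in(0,1)$. Under Assumption 7, the protocol with uniform neighbor selection satisfies
$$T(\epsilon)=(1+o_{\mathrm P}(1))\,\frac{\chi\,n^2}{\alpha\mu}\log\frac1\epsilon.$$
For $d\ge3$, $\chi=d/(2d-2)$ at every admissible range. For $d=2$ and $r=r_2$, $\chi\to11/3$ in probability.

*Proof.* Fix a network for which (12) holds and $\lambda\le Cn_a/n^2$, and let $\|e(0)\|=1$. Then $e(t+1)=(I-\alpha L_t)e(t)$, where the matrices $L_t$ are independent, $0\preceq L_t\preceq2I$, and $\mathrm EL_t=L$. Consequently,
$$\|e(t+1)\|^2\le\|e(t)\|^2-2\alpha(1-\alpha)\,e(t)^\top L_te(t).$$
The error norm is thus nonincreasing, and
$$\sum_{t\ge0}\mathrm E\,e(t)^\top Le(t)\le C.\tag{26}$$

Let $\Pi$ be the spectral projection of $L$ onto eigenvalues at most $\Lambda\lambda$. A unit vector in its range, extended by zero at the beacons, has energy at most $n\Lambda\lambda\le n^{-\eta+o(1)}$. By (12), each of its entries has squared length at most $C/\Lambda$. Hence $\|\Pi z\|^2\le C\|z\|^2/\Lambda$ whenever $z$ is supported on two sensors.

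We have
$$\Pi e(t+1)=(I-\alpha L)\Pi e(t)-\alpha\Pi(L_t-L)e(t).$$
The last terms are martingale differences. Since $L_te(t)$ is supported on two sensors, their second moments are at most $(C/\Lambda)\mathrm E\,e(t)^\top Le(t)$. By (26), for all $t$,
$$\mathrm E\|\Pi e(t)-(I-\alpha L)^t\Pi e(0)\|^2\le C/\Lambda.\tag{27}$$

Put $t_0=\log(1/\epsilon)/(\alpha\lambda)$, and fix $\beta\in(0,1)$. Let $e(0)$ be an eigenvector for $\lambda$. At time $\lfloor(1-\beta)t_0\rfloor$, (27) shows that the error norm is at least $\epsilon^{1-\beta}-o(1)$ with probability $1-o(1)$. By monotonicity, $T(\epsilon)\ge(1-\beta)t_0$.

Now let $e(0)$ be arbitrary. By (26), some $t\in[(1+\beta)t_0,(1+2\beta)t_0]$ satisfies $\mathrm E\,e(t)^\top Le(t)\le C\lambda/\beta$. At that time,
$$\mathrm E\|(I-\Pi)e(t)\|^2\le C/(\beta\Lambda).$$
For large $n$, $\|I-\alpha L\|=1-\alpha\lambda$. Thus (27) gives $\|e(t)\|\le\epsilon^{1+\beta}+o(1)$ with probability $1-o(1)$, uniformly in $e(0)$. Hence $T(\epsilon)\le(1+2\beta)t_0$.

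Since $\beta$ is arbitrary, Theorem 10 gives the formula. In the plane, $n\pi r_2^2/\log n\to1$ in probability, so $\chi\to1+8/3$. ∎

**Remark 12.** Consider any sensing graph and any neighbor-selection probabilities, chosen before the random beacons are drawn. Let $P$ be the probability that a slot pairs a beacon with a follower. Testing $L$ on the $d$ coordinate translations gives
$$\lambda\le\frac{(d-1)P}{d(n-n_a)}.$$
Averaged over the beacons, $\mathrm EP\le2n_a/n$. Thus $\mathrm E\lambda\le(1+o(1))\kappa n_a/n^2$ when $n_a=o(n)$.

If $n_a\to\infty$, then $\mu/n_a\to1$ in probability. For $d\ge3$ and under Assumption 7, Theorem 10 shows that $\mathcal G(r_2)$ attains this bound asymptotically. No other such design, including all-to-all sensing, has a larger leading constant in $\mathrm E\lambda$.

## IV. Example

We evaluate Theorem 11 in closed form. No simulation is involved.

Let $\bar p$ be the centroid of the beacons and $o$ the center of $\Omega$. Put
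$$U=\frac{12}d|\bar p-o|^2,\qquad W=\frac{12}{dn_a}\sum_{a\le n_a}|p_a-\bar p|^2.$$
For $\tau(y)=v+s(y-o)$, we have $\int_\Omega|\tau|^2=|v|^2+ds^2/12$. A two-dimensional eigenvalue computation gives
$$\mu=\frac{n_a}2\Big(1+U+W-\sqrt{(1+U+W)^2-4W}\Big).$$
For two beacons, $\mu$ is comparable to $|p_1-p_2|^2$. The number of slots then has order $n^2|p_1-p_2|^{-2}\log(1/\epsilon)$.

Next let $\alpha=1/2$ and $n_a\to\infty$, under Assumption 7.

| Dimension | Range | Limit of $n_aT(\epsilon)/(n^2\log(1/\epsilon))$ |
|---|---|---|
| $3$ | any admissible range | $3/2$ |
| $2$ | $r=r_2$ | $22/3$ |
| $2$ | $r\sim2r_2$ | $10/3$ |
| $2$ | $r/r_2\to\infty$ | $2$ |

Doubling the threshold range makes the planar protocol $2.2$ times faster. In space, it does not change the leading term.

## V. Conclusion

A uniform random network in a cube becomes localizable, w.h.p., as soon as its minimum degree permits: two for bearings and $d+1$ for distances. Under Assumption 7, bearing gossip is already limited only by its beacons at that range when $d\ge3$. In the plane, it loses the additional factor $11/3$.

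The results assume noiseless measurements and a common frame for the bearings. The planar formula is proved only for $n^{o(1)}$ beacons. With polynomially many, estimate (19) fails at the threshold, and the leading constant remains open. Nonuniform deployments and sensors on curved terrain are natural next cases.
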